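\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\hSig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\tOm}{\tilde{\boldsymbol{\Omega}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\cb}{\check{\boldsymbol{\beta}}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
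\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\rf}{^{\mathrm{R}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A sharp exponent for the cost of refitting the sparse column-wise inverse operator under weak sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse column-wise inverse operator (SCIO) estimates an $\ell_q$ sparse precision matrix $\Om$ with element-wise error of the order of its penalty $\lambda$. Refitting on the selected support improves it in simulations. We show that refitting can cost a polynomial factor, and we find the exponent. Suppose that $\|\Om-\I\|_2\le\rho<1$ and $\|\Om-\I\|_{L_1}\le L$. Let $k=s\lambda^{-q}$, where $s$ is the $\ell_q$ radius, and let $k\lambda$ be small. For any positive semidefinite covariance estimate and any penalty above its noise level, the refit has element-wise error $O(\lambda k^{\alpha}\log(ek))$, where $\alpha=0$ for $L\le1$ and
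\[
\alpha=\frac12\left\{1-\frac{\arcosh(1/\rho)}{\arcosh(L/\rho)}\right\}\quad\text{for } L>1.
\]
For Gaussian samples with $p\ge n$, $s$ above a constant and $k\to\infty$, no smaller exponent is possible, even with the best common penalty above the noise level. With the usual smaller-magnitude symmetrization, the refit can be inconsistent in the matrix $\ell_1$ norm when SCIO is consistent, although it keeps the spectral norm rate. The upper bound rests on a sharpening of the Riesz--Thorin bound for real symmetric matrices.
\end{abstract}

\noindent\textbf{keywords:} Gaussian graphical model, lower bound, post-Lasso, precision matrix, refitting, weak sparsity

\section{Introduction}

A high dimensional precision matrix $\Om=\Sig^{-1}$ is often estimated one column at a time. \citet{yuan2010} and \citet{cai2011} used Dantzig-type programs, the latter under the name CLIME. \citet{sun2013} used the scaled Lasso, and \citet{liu2015} introduced the sparse column-wise inverse operator (SCIO), which minimizes an $\ell_1$ penalized quadratic loss. These methods do not need exact zeros. It is enough that every column satisfies
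\[
\sum_{i=1}^p|\omega_{ij}|^q\le s\qquad\text{for some } q\in[0,1).
\]

For SCIO this was proved by \citet{wu2021}. Their theorem accepts any positive semidefinite covariance estimate with a small element-wise error. When $\|\Om\|_{L_1}$ is bounded, it gives errors of order $\lambda$ in the element-wise norm and $s\lambda^{1-q}$ in the matrix $\ell_1$ norm. With $\lambda\asymp\sqrt{\log p/n}$, the second rate is the minimax rate of \citet{cai2016}.

The standard way to improve such an estimator is to keep its support and fit again without the penalty \citep{candes2007,meinshausen2007,hastie2020}. \citet{wu2021} tried this, and their refitted SCIO beats SCIO in all eighteen comparisons of their Table 2. Their theory does not cover it. One may therefore ask whether their bounds extend to this better performing estimator.

The known positive results on refitting concern other norms. \citet{belloni2013} proved that, under sparse eigenvalue conditions, least squares after the Lasso is at least as good as the Lasso in prediction rate. \citet{sun2013} studied least squares after the scaled Lasso for precision matrices, with the symmetrization of \citet{yuan2010}. \citet{zhou2011} analyzed a likelihood refit after thresholding. On the other side, \citet{lederer2013} and \citet{chzhen2019} discuss the pitfalls of least squares refitting, and \citet{wuthrich2023} quantify the bias caused by variables that the Lasso omits. For a single entry, the $\ell_2$ theory gives only the bound $\lambda\sqrt k$, where $k=s\lambda^{-q}$ is the effective number of entries in a column. We are not aware of a result that locates the truth between $\lambda$ and $\lambda\sqrt k$ when both the condition number and the matrix $\ell_1$ norm are bounded.

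In this article we show that the worst case is $\lambda k^{\alpha+o(1)}$, with an explicit exponent $\alpha$ that depends on bounds $\rho<1$ and $L$ for the spectral and matrix $\ell_1$ norms of $\Om-\I$. The exponent is zero for $L\le1$, which is diagonal dominance when the diagonal is one. It is positive for every $L>1$, however close the eigenvalues are to one, and it tends to $1/2$ as $L$ grows. The upper bound is deterministic and requires $k\lambda$ to be small. The lower bound is for Gaussian samples with $p\ge n$, $s$ above a constant and $k\to\infty$. It holds simultaneously for all common penalties above the noise level. In the example, SCIO selects an edge and estimates it accurately, and the refit then erases it.

The loss passes to the matrix $\ell_1$ norm through the smaller-magnitude symmetrization used by SCIO. For $q=0$, SCIO is consistent in that norm once $n\gg s^2\log p$, while the refit needs $s^{2+2\alpha+o(1)}\log p$ observations in the worst case. For $q>0$ and $L>1$, the refit loses a power of $n/\log p$ even when $s$ is fixed.

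The two bounds meet because of an inequality for real symmetric matrices (Proposition \ref{prop:ineq}). Riesz--Thorin interpolation would give the exponent with $\log$ in place of $\arcosh$, and that exponent is too large. Our inequality shows that a regular tree, whose $\ell_r$ spectrum is classical \citep{figa1983}, is the extremal case.

Section 2 defines the estimator and states the upper and lower bounds. Section 3 draws the consequences for sample size and tuning, and gives a bias correction that avoids the loss. Section 4 lists what remains open. The proofs are in the Appendix.

\section{Main results}

We write $|\x|_r$ for the $\ell_r$ norm of a vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{L_1}$ is the largest absolute column sum, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Subscripts that are sets denote subvectors and submatrices. The $j$th columns of $\I$ and $\Om$ are $\e_j$ and $\bb_j$, and $0^0=0$. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $p$, $s$ or $\lambda$.

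\subsection{SCIO and its refit}

Let $\hSig$ be a positive semidefinite estimate of $\Sig$, and let $\lambda>0$. SCIO computes
\begin{equation}\label{eq:scio}
\hb_j\in\argmin_{\bb\in\mathbb R^p}\Big\{\tfrac12\bb\T\hSig\bb-\e_j\T\bb+\lambda|\bb|_1\Big\},\qquad j=1,\dots,p.
\end{equation}
Write $\widehat\beta_{ij}$ for the $i$th entry of $\hb_j$. The symmetric estimate $\tOm$ puts in positions $(i,j)$ and $(j,i)$ whichever of $\widehat\beta_{ij}$ and $\widehat\beta_{ji}$ is smaller in magnitude. Symmetrization always refers to this rule unless we say otherwise.

Let $\mathcal U_q(s,M)$ consist of the positive definite matrices with $\max_j\sum_i|\omega_{ij}|^q\le s$ and $\|\Om\|_{L_1}\le M$. We take $s\ge1$ throughout.

\begin{proposition}[Theorems 1 and 2, \citealp{wu2021}]\label{prop:wwl}
Let $\Om\in\mathcal U_q(s,M)$. If $\lambda\ge3\|\Om\|_{L_1}\|\hSig-\Sig\|_\infty$ and $\|\Om\|_{L_1}^{-q}\lambda^{1-q}s\le1/2$, then $|\hb_j-\bb_j|_\infty\le4M\lambda$ and $|\hb_j-\bb_j|_1\le16s(M\lambda)^{1-q}$ for every $j$. Moreover,
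\[
\|\tOm-\Om\|_\infty\le4M\lambda,\qquad\|\tOm-\Om\|_{L_1}\le66s(M\lambda)^{1-q}.
\]
\end{proposition}

\citet{wu2021} do not spell out their second stage. We use the column-wise one, which drops the penalty in \eqref{eq:scio}. Let $S_j$ be the support of $\hb_j$, or else the support of the $j$th column of $\tOm$. Theorems \ref{thm:upper} and \ref{thm:lower} hold for both choices. The refitted column $\hb_j\rf$ vanishes outside $S=S_j$, and
\begin{equation}\label{eq:refit}
(\hb_j\rf)_S=(\hSig_{SS})^{-1}(\e_j)_S.
\end{equation}
Symmetrizing these columns gives the refitted estimator $\tOm\rf_\lambda$. Its error is taken to be infinite if \eqref{eq:scio} or \eqref{eq:refit} is undefined for some $j$.

\subsection{Upper bounds under weak sparsity}

For $0<\rho<1$ and $L>0$, define
\[
\mathcal V_q(s,\rho,L)=\big\{\Om\in\mathcal U_q(s,1+L):\ \|\Om-\I\|_2\le\rho,\ \|\Om-\I\|_{L_1}\le L\big\}.
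\]
Every family with bounded condition number and bounded ratio $\|\Om\|_{L_1}/\|\Om\|_2$ fits this form after multiplication by scalars. The estimators are equivariant under such a rescaling. Put $\alpha=0$ if $L\le1$, and
\begin{equation}\label{eq:alpha}
\alpha=\frac12\Big(1-\frac ab\Big),\qquad a=\arcosh\frac1\rho,\qquad b=\arcosh\frac L\rho,\qquad\text{if } L>1.
\end{equation}
For example, $\rho=1/2$ and $L=10$ give $\alpha\approx0.32$.

\begin{theorem}\label{thm:upper}
There are constants $c_0,C>0$, depending only on $\rho$ and $L$, with the following property. Suppose that $\Om\in\mathcal V_q(s,\rho,L)$, $\lambda\ge3(1+L)\|\hSig-\Sig\|_\infty$ and $s\lambda^{1-q}\le c_0$. Put $k=s\lambda^{-q}$, and let $\Delta=\lambda$ if $L<1$ and $\Delta=\lambda k^\alpha\log(ek)$ if $L\ge1$. Then
\begin{align*}
\|\tOm\rf_\lambda-\Om\|_\infty&\le C\Delta,&\|\tOm\rf_\lambda-\Om\|_{L_1}&\le C\min\{1,s\Delta^{1-q}\},\\
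\|\tOm\rf_\lambda-\Om\|_2&\le Cs\lambda^{1-q},&p^{-1}\|\tOm\rf_\lambda-\Om\|_F^2&\le Cs\lambda^{2-q}.
\end{align*}
\end{theorem}

The spectral and Frobenius rates are thus those of SCIO. In the two norms of Proposition \ref{prop:wwl}, $\lambda$ is replaced by $\Delta$. The proof has to control the inverse of an arbitrary principal submatrix of $\Om$, and it does so through the following inequality.

\begin{proposition}\label{prop:ineq}
Let $\A$ be a real symmetric matrix with $\|\A\|_2\le\rho$ and $\|\A\|_{L_1}\le\rho\cosh b$, where $\rho,b>0$. Let $0\le\theta<1$ and $r=2/(1-\theta)$. Then every real vector $\x$ satisfies
\begin{equation}\label{eq:ineq}
\Big|\sum_{i,j}a_{ij}\sgn(x_i)|x_i|^{r-1}x_j\Big|\le\rho\cosh(\theta b)\,|\x|_r^r.
\end{equation}
Consequently, $|(\I-\A)\x|_r\ge\{1-\rho\cosh(\theta b)\}|\x|_r$.
\end{proposition}

The Riesz--Thorin theorem gives \eqref{eq:ineq} with the constant $\rho(\cosh b)^\theta$, which is strictly larger for $0<\theta<1$.

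\subsection{A matching lower bound}

Now let $\hSig$ be the centered sample covariance matrix, with divisor $n$, of $n$ independent Gaussian observations with covariance $\Sig$. We let $n\to\infty$, with $p$ and $s$ depending on $n$, and write
\[
\eps=\sqrt{\log p/n},\qquad k=s\eps^{-q}.
\]
This $k$ has the same order as the one in Theorem \ref{thm:upper} when $\lambda\asymp\eps$. We impose two conditions.
\begin{itemize}
\item[(A1).] $s\eps^{1-q}\to0$, that is, $k\eps\to0$.
\item[(A2).] $p\ge n$ and $k\to\infty$.
\end{itemize}
Condition (A1) is the sparsity restriction of \citet{wu2021} for a bounded matrix $\ell_1$ norm. It implies $\log p=o(n)$. When $q>0$, it also implies $k\to\infty$, even if $s$ is fixed.

\begin{theorem}\label{thm:lower}
Fix $q\in[0,1)$, $\rho\in(0,1)$, $L>1$ and $\gamma\in(0,\alpha)$. There are constants $s_0$ and $C_0$, depending only on $\rho$ and $L$, and a constant $c>0$, with the following property. Assume (A1), (A2) and $s\ge s_0$, and put $\tau=\eps k^\gamma$. For all large $n$ there is $\Om\in\mathcal V_q(s,\rho,L)$ with unit diagonal such that, with probability $1-O(p^{-1})$,
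\begin{equation}\label{eq:lower}
\|\tOm\rf_\lambda-\Om\|_\infty\ge\tau\qquad\text{and}\qquad\|\tOm\rf_\lambda-\Om\|_{L_1}\ge c\min\{1,s\tau^{1-q}\}
\end{equation}
hold simultaneously for all $\lambda\ge C_0\eps$.
\end{theorem}

\begin{remark}
The element-wise loss is present before symmetrization. The matrix $\ell_1$ loss is not. Under the conditions of Theorem \ref{thm:upper}, each refitted column has $\ell_1$ error $O(s\lambda^{1-q})$. In the example, many columns err in the same row, and symmetrization moves these errors into one column. Passing instead to the nearest symmetric matrix in $\|\cdot\|_{L_1}$, as in \citet{yuan2010} and \citet{sun2013}, keeps the matrix $\ell_1$ rate.
\end{remark}

\begin{remark}
The failure is not caused by false selections. In the columns that go wrong, $S_j$ is exactly the set of entries above a multiple of $\lambda$, and that multiple can be made arbitrarily large by increasing $K$ in the proof. An oracle that reveals these entries therefore leads to the same refit. So does hard thresholding, at a large multiple of $\lambda$, of any estimator with element-wise error $O(\lambda)$, such as CLIME.
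\end{remark}

\section{Applications}

\subsection{Sample covariance matrix}

Together, the two theorems determine the exponent for Gaussian data.

\begin{corollary}\label{cor:rate}
Assume the conditions of Theorem \ref{thm:lower}, and take $\lambda=C_0\eps$. For each $\eta\in(0,\alpha)$ and all large $n$, the bound $\|\tOm\rf_\lambda-\Om\|_\infty\le\eps k^{\alpha+\eta}$ holds with probability $1-O(p^{-1})$, uniformly over $\mathcal V_q(s,\rho,L)$. For some matrix in this class, the error is at least $\eps k^{\alpha-\eta}$ with probability $1-O(p^{-1})$. In particular:
\begin{itemize}
\item[(i)] If $q>0$ and $s$ is fixed, the worst-case element-wise error of the refit is $\eps^{1-q\alpha+o(1)}$, while that of SCIO is $O(\eps)$.
\item[(ii)] If $q=0$, the refit is uniformly consistent in $\|\cdot\|_{L_1}$ when $n\ge s^{2+2\alpha+2\eta}\log p$, and it is not when $n\le s^{2+2\alpha-2\eta}\log p$. SCIO is uniformly consistent in both cases.
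\end{itemize}
\end{corollary}

Cross-validation might choose a penalty below $C_0\eps$. At the price of larger constants, one more variable closes this route as well.

\begin{corollary}\label{cor:all}
Fix $q\in[0,1)$ and $\eta\in(0,1/2)$. There is a constant $M_0$ with the following property. Assume (A1), (A2), $p\ge n^2$ and $s\ge M_0$. For all large $n$ there is $\Om\in\mathcal U_q(s,M_0)$, with eigenvalues in $[1/2,M_0]$, such that with probability $1-O(p^{-1})$ the bounds \eqref{eq:lower} hold with $\tau=\eps k^{1/2-\eta}$ for all $\lambda>0$.
\end{corollary}

For this matrix, no rule for choosing a common $\lambda$ rescues the refit, even a rule that knows $\Om$. SCIO itself, with $\lambda$ a large multiple of $\eps$, still has errors $O(\eps)$ and $O(s\eps^{1-q})$.

\subsection{Bias correction for a general covariance estimate}

Theorem \ref{thm:upper} uses only positive semidefiniteness and the element-wise error of $\hSig$. It therefore covers the robust and rank-based estimates considered by \citet{wu2021}, and the normal-score estimate analyzed by \citet{zhao2026}.

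In the same generality, the shrinkage can be removed without paying the factor $k^\alpha$. The refit extends the current linear piece of the solution path to $\lambda=0$ \citep{meinshausen2007}. In our example this piece is steep. One can use a chord instead, which is Richardson extrapolation \citep{bach2021}:
\[
\hb_j^{\mathrm E}=2\hb_j(\lambda)-\hb_j(2\lambda).
\]
Let $\tOm^{\mathrm E}$ be the symmetrization of these columns.

\begin{proposition}\label{prop:extra}
If the conditions of Proposition \ref{prop:wwl} hold for both $\lambda$ and $2\lambda$, then
\[
\|\tOm^{\mathrm E}-\Om\|_\infty\le16M\lambda,\qquad\|\tOm^{\mathrm E}-\Om\|_{L_1}\le82s(M\lambda)^{1-q}.
\]
If $\hb_j(\lambda)$ and $\hb_j(2\lambda)$ have the same signs, with support $S$, and $\hSig_{SS}$ is nonsingular, then $\hb_j^{\mathrm E}$ equals the refit on $S$.
\end{proposition}

\section{Discussion}

The bounds of \citet{wu2021} extend to the refitted estimator on $\mathcal V_q(s,\rho,L)$ when $L<1$. They fail by the power $\alpha$ of the effective sparsity when $L>1$. This is a worst-case statement, and it does not conflict with their simulations on Toeplitz models.

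Our upper and lower bounds differ by a factor $k^{o(1)}$, and we do not know whether the logarithm in Theorem \ref{thm:upper} is needed. The lower bound concerns a penalty common to all columns and the column-wise refit \eqref{eq:refit}. It does not cover column-specific penalties, a likelihood refit, or the unthresholded support of CLIME.

\section{Appendix}

Throughout the proofs of the theorems, $M=1+L$.

\subsection{Proof of Proposition \ref{prop:ineq}}

The case $\theta=0$ is the bound on $\|\A\|_2$, so let $0<\theta<1$. Discard the indices with $x_i=0$. Put $y_i=\sgn(x_i)|x_i|^{r/2}$ and $u_{ij}=\log|y_i/y_j|$. Then $|\y|_2^2=|\x|_r^r$, and the sum in \eqref{eq:ineq} is
\[
\sum_{i,j}a_{ij}y_iy_je^{\theta u_{ij}}=\sum_{i,j}a_{ij}y_iy_j\cosh(\theta u_{ij}),
\]
because $\A$ is symmetric. The two hypotheses give, for every real $t$,
\begin{align}
\Big|\sum_{i,j}a_{ij}y_iy_j\cos(tu_{ij})\Big|&\le\rho|\y|_2^2,\label{eq:cos}\\
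\sum_{i,j}|a_{ij}y_iy_j|\cosh u_{ij}=\sum_{i,j}|a_{ij}|\frac{y_i^2+y_j^2}2&\le\rho\cosh(b)\,|\y|_2^2.\label{eq:cosh}
\end{align}
For \eqref{eq:cos}, evaluate the Hermitian form of $\A$ at the complex vector with entries $y_j\exp(\sqrt{-1}\,t\log|y_j|)$.

We split $\cosh(\theta u)$ into one part controlled by \eqref{eq:cos} and one controlled by \eqref{eq:cosh}. The device of a periodic function with alternating Fourier coefficients comes from M.~Riesz's proof of Bernstein's inequality. Set $\kappa=\theta\sinh(\theta b)/\sinh b$. Let $\psi$ be the $2b$-periodic function that equals $\cosh(\theta u)-\kappa\cosh u$ on $[-b,b]$. With $t_\nu=\pi\nu/b$, we have
\[
\frac1{2b}\int_{-b}^b\cosh(\theta u)\cos(t_\nu u)\,du=\frac{(-1)^\nu\theta\sinh(\theta b)}{b(\theta^2+t_\nu^2)},
\]
and the same formula holds with $\theta$ replaced by one. Hence
\[
\psi(u)=\sum_{\nu\in\mathbb Z}(-1)^\nu c_\nu\cos(t_\nu u),\qquad c_\nu=\frac{\theta\sinh(\theta b)}b\Big(\frac1{\theta^2+t_\nu^2}-\frac1{1+t_\nu^2}\Big)>0.
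\]
The series converges absolutely. Taking $u=b$ gives $\sum_\nu c_\nu=\cosh(\theta b)-\kappa\cosh b$.

The remainder $g(u)=\cosh(\theta u)-\psi(u)$ is even and equals $\kappa\cosh u$ on $[-b,b]$. Recall that $\sinh(\theta v)\le\theta\sinh v$ for $v\ge0$. For $u\ge-b$ it follows that
\begin{align*}
0\le g(u+2b)-g(u)&=2\sinh(\theta b)\sinh(\theta(u+b))\\
&\le2\kappa\sinh(b)\sinh(u+b)=\kappa\{\cosh(u+2b)-\cosh u\}.
\end{align*}
By induction over periods, $0\le g(u)\le\kappa\cosh u$ for all $u$. Applying \eqref{eq:cos} to $\psi$ and \eqref{eq:cosh} to $g$ bounds the absolute value of the sum by
\[
\rho\{\cosh(\theta b)-\kappa\cosh b\}|\y|_2^2+\kappa\rho\cosh(b)|\y|_2^2=\rho\cosh(\theta b)|\x|_r^r.
\]
For the last assertion, pair $(\I-\A)\x$ with the vector of entries $\sgn(x_i)|x_i|^{r-1}$ and use H\"older's inequality. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}

We first record the effect of symmetrization. The second bound below is essentially the argument of \citet{cai2011}.

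\begin{lemma}\label{lem:sym}
Let $\Om\in\mathcal U_q(s,M)$, let $\bH$ be any $p\times p$ matrix, and let $\Om+\E$ be the symmetrization of $\Om+\bH$. Then $\|\E\|_\infty\le\|\bH\|_\infty$ and $\|\E\|_F^2\le2\|\bH\|_F^2$. For every $t>0$,
\begin{align*}
\|\E\|_{L_1}&\le st^{-q}\|\bH\|_\infty+\|\bH\|_{L_1}+2st^{1-q},\\
\|\E\|_2&\le2(st^{-q})^{1/2}\max_j|\bH\e_j|_2+\|\bH\|_{L_1}+2st^{1-q}.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} We have $|E_{ij}|\le\max\{|H_{ij}|,|H_{ji}|\}$, which gives the first two claims. We also have $|E_{ij}|\le|H_{ij}|+2|\omega_{ij}|$. So the part of $\E$ on $\{|\omega_{ij}|\le t\}$ has matrix $\ell_1$ norm at most $\|\bH\|_{L_1}+2st^{1-q}$. This part is symmetric, so the same bound holds for its spectral norm. The remaining positions number at most $st^{-q}$ in each row and column, which gives the bound on $\|\E\|_{L_1}$.

Finally, let $\mathbf Q$ have entries $|H_{ij}|1\{|\omega_{ij}|>t\}$. The remaining part of $\E$ is dominated entrywise by $\mathbf Q+\mathbf Q\T$. The Cauchy--Schwarz inequality in each row gives $|\mathbf Q\x|_2^2\le st^{-q}\max_j|\bH\e_j|_2^2|\x|_2^2$. \hfill$\square$

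\medskip
Fix $j$, and drop it from the notation. We take $c_0$ small enough for Proposition \ref{prop:wwl} and for the inequalities below. Note that $\lambda<1$, $k\ge1$ and $k\lambda\le c_0$.

\medskip\noindent\textbf{The selected set.} The error $\bd=\hb-\bb$ satisfies $|\bd|_\infty\le4M\lambda$ and $|\bd|_1\le16Mk\lambda\le1$. If $\widehat\beta_i\ne0$, the KKT condition gives $|(\hSig\hb-\e)_i|=\lambda$. Since
\[
|\hSig\bb-\e|_\infty\le\lambda/3\qquad\text{and}\qquad|(\hSig-\Sig)\bd|_\infty\le\lambda/3,
\]
it follows that $|(\Sig\bd)_i|\ge\lambda/3$. On the other hand, $|\Sig\bd|_2^2\le(1-\rho)^{-2}|\bd|_1|\bd|_\infty\le Ck\lambda^2$. This is the usual count of selected variables; compare \citet{belloni2013}. For either definition of $S$, with $B=S^c$, we obtain
\begin{equation}\label{eq:set}
|S|\le Ck,\qquad|\bb_B|_\infty\le4M\lambda,\qquad|\bb_B|_1\le s(4M\lambda)^{1-q}\le Ck\lambda.
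\end{equation}

\noindent\textbf{The $\ell_2$ and $\ell_1$ errors.} The smallest eigenvalue of $\hSig_{SS}$ is at least $(1+\rho)^{-1}-|S|\lambda\ge1/4$. Put $\x=\hb\rf-\bb$. Then $\x_B=-\bb_B$ and
\[
\x_S=(\hSig_{SS})^{-1}\{\Sig_{SB}\bb_B-(\hSig-\Sig)_{SS}\bb_S\}.
\]
By \eqref{eq:set},
\begin{equation}\label{eq:l2}
|\x|_2\le C\sqrt k\,\lambda,\qquad|\x|_1\le Ck\lambda,\qquad|\hb\rf|_1\le C.
\end{equation}

\noindent\textbf{The element-wise error.} Let $\y=\Sig\x$ and $\A=\I-\Om$. By \eqref{eq:refit}, $\y_S=\{(\Sig-\hSig)\hb\rf\}_S$. Hence $|\y_S|_\infty\le C\lambda$ and $|\y_S|_1\le Ck\lambda$. The rows in $B$ of the equation $\Om\y=\x$ read
\[
(\I-\A_{BB})\y_B=\bv,\qquad\bv=\A_{BS}\y_S-\bb_B.
\]
Here $|\bv|_\infty\le C\lambda$ and $|\bv|_1\le Ck\lambda$, so $|\bv|_r\le C\lambda k^{1/r}$ for all $r\ge1$. If $L<1$, then $|\y_B|_\infty\le|\bv|_\infty/(1-L)\le C\lambda$.

If $L\ge1$, define $a\le b$ as in \eqref{eq:alpha}. Put $\ell=\log(ek)$ and $\theta=(a/b)(1-1/\ell)$. Since $\cosh$ is convex and $\rho\cosh a=1$, we have $1-\rho\cosh(\theta b)\ge(1-\rho)/\ell$. The submatrix $\A_{BB}$ inherits both norm bounds from $\A$. Proposition \ref{prop:ineq} with $r=2/(1-\theta)$ therefore gives
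\[
|\y_B|_\infty\le|\y_B|_r\le C\ell\lambda k^{(1-\theta)/2}\le C\ell\lambda k^\alpha.
\]
In both cases $|\x|_\infty\le M|\y|_\infty\le C\Delta$.

Now apply Lemma \ref{lem:sym} together with \eqref{eq:l2}, taking $t=\Delta$ for the matrix $\ell_1$ norm and $t=\lambda$ for the spectral norm. Symmetrization does not increase the magnitude of any entry, so \eqref{eq:l2} also gives $\|\tOm\rf_\lambda-\Om\|_{L_1}\le C$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

We need an element-wise bound for SCIO that involves only two columns of $\Om$.

\begin{lemma}\label{lem:entry}
Suppose that $|\bb_i|_1,|\bb_j|_1\le M$ and $\lambda\ge3M\|\hSig-\Sig\|_\infty$. Then \eqref{eq:scio} has a solution for column $j$, and every solution satisfies $|\widehat\beta_{ij}-\omega_{ij}|\le3M\lambda$.
\end{lemma}

\noindent\textbf{Proof.} We have $|\hSig\bb_l-\e_l|_\infty\le\lambda/3$ for $l=i,j$. In particular, the objective is coercive. With $\bd=\hb_j-\bb_j$, the KKT condition gives
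\[
0\le\bd\T\hSig\bd\le\lambda(|\bb_j|_1-|\hb_j|_1)+\tfrac\lambda3(|\bb_j|_1+|\hb_j|_1).
\]
Thus $|\hb_j|_1\le2M$ and $|\bd|_1\le3M$. Also $|\hSig\bd|_\infty\le4\lambda/3$. The claim follows from $\delta_i=\bb_i\T\hSig\bd-(\hSig\bb_i-\e_i)\T\bd$. \hfill$\square$

\medskip
Let $C_1\ge1$ be the constant of Step 5, which depends only on $\rho$. Set $C_0=3MC_1$, $K=7M$ and $s_0=4e^{2b}+10$. By (A1) and (A2), $\tau\to0$ and $\eps=o(\tau)$. All $o(\cdot)$ terms below are uniform in the parameter $\mu$ of Step 2.

\medskip\noindent\textbf{Step 1: a layered graph.} Choose $\rho_1<\rho$ so close to $\rho$ that $a_1=\arcosh(1/\rho_1)$ and $\alpha_1=(1-a_1/b)/2$ satisfy $\alpha_1>\gamma$. Choose an integer $N_0$ with
\[
L':=\rho_1\cosh(b)(1+1/N_0)^{1/2}<L,
\]
and put $N_l=\lceil N_0e^{2bl}\rceil$.

For $h\ge1$, let $V$ be the disjoint union of layers $V_0,\dots,V_{h+1}$. The layer $V_l$ consists of the $N_l$ intervals of equal length that partition $[0,1]$. Define a symmetric matrix $\G$ on $V$ by
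\[
g_{uv}=\tfrac12\rho_1\sqrt{N_lN_{l'}}\;\mathrm{length}(u\cap v),\qquad u\in V_l,\ v\in V_{l'},\ |l-l'|=1,
\]
with all other entries zero. This imitates a tree with branching number $e^{2b}$, which need not be an integer. For $u\in V_l$ and $|l-l'|=1$,
\begin{equation}\label{eq:rows}
\sum_{v\in V_{l'}}g_{uv}=\tfrac12\rho_1\sqrt{N_{l'}/N_l}.
\end{equation}
Hence $\|\G\|_{L_1}\le L'$. The Schur test, with the vector equal to $N_l^{-1/2}$ on $V_l$, gives $\|\G\|_2\le\rho_1$. Each column of $\G$ has at most $2e^{2b}+4$ nonzero entries, all less than one.

Let $D=V_0\cup V_{h+1}$, $B=V\setminus D$ and $N=N_{h+1}$, so that $|V|\le CN$. Define
\[
\bphi=(\I-\G_{BB})^{-1}\G_{BD}\one.
\]
By \eqref{eq:rows}, $\bphi$ takes a constant value $\phi_l$ on $V_l$. The numbers $f_l=\sqrt{N_l}\,\phi_l$ solve $f_l=\frac12\rho_1(f_{l-1}+f_{l+1})$, with $f_0=\sqrt{N_0}$ and $f_{h+1}=\sqrt N$. Therefore
\[
\phi_l=\frac{\sqrt{N_0}\sinh((h+1-l)a_1)+\sqrt N\sinh(la_1)}{\sqrt{N_l}\,\sinh((h+1)a_1)}.
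\]
For $u\in V_0$, put $\chi_h=\G_{uB}\bphi=\frac12\rho_1\sqrt{N_1/N_0}\,\phi_1$. The formula for $\phi_l$ shows that, uniformly in $h$,
\begin{equation}\label{eq:amp}
\chi_h\asymp|\bphi|_\infty\asymp e^{(b-a_1)h}\asymp N^{\alpha_1}.
\end{equation}

\noindent\textbf{Step 2: a block tuned to one penalty.} Fix $\mu\in[C_0\eps,2\tau]$. Let $h\ge1$ be the smallest integer with $\mu\chi_h\ge2K\tau$. By \eqref{eq:amp},
\begin{equation}\label{eq:size}
\mu\chi_h\le C\tau,\qquad|\bphi|_\infty\le C\tau/\mu,\qquad N\le C(\tau/\mu)^{1/\alpha_1}.
\end{equation}
Since $1/\alpha_1>1$ and $\mu\ge\eps$, it follows that
\begin{equation}\label{eq:N}
N\mu^t\le Ck^{\gamma/\alpha_1}\eps^t=o(k\eps^t)\qquad\text{for }0\le t\le1.
\end{equation}
Define $\w\in\mathbb R^V$ by
\[
\w_{V_0}=\mu\chi_h\one,\qquad\w_{V_{h+1}}=K\mu\one,\qquad\w_B=-\mu\G_{BD}\one.
\]
Its entries on $D$ are at least $K\mu$, and its entries on $B$ are at most $L\mu$ in magnitude. Also $|\w|_\infty\le C\tau$. Since $\chi_h\le CN$, \eqref{eq:N} gives
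\[
\sum_u|w_u|^q\le CN\mu^q=o(s),\qquad|\w|_1\le CN\mu=o(1).
\]

Put $m=\lfloor c\min\{s\tau^{-q},\tau^{-1}\}\rfloor$. Here $c\le1$ is so small that, for all $\mu$,
\[
m|\w|_\infty^q\le s/2,\qquad m|\w|_\infty\le\min\{\rho-\rho_1,L-L'\}.
\]
Then $m\to\infty$, $m\le k$, $m\tau\le1$ and $m\tau\asymp\min\{1,s\tau^{1-q}\}$. Add a set $J$ of $m$ new variables, called probes, and define on $J\cup V$
\[
\Om_\mu=\begin{pmatrix}\I&\one\w\T\\\w\one\T&\I-\G\end{pmatrix}.
\]
The entries that join $J$ to $V$ form a symmetric matrix with matrix $\ell_1$ norm $\max\{|\w|_1,m|\w|_\infty\}$. This also bounds its spectral norm. Thus, for large $n$, $\Om_\mu$ satisfies all the constraints that define $\mathcal V_q(s,\rho,L)$.

\medskip\noindent\textbf{Step 3: the population problem.} Let $\Om$ be block diagonal with $\Om_\mu$ as one block. Fix a probe $j\in J$, and put $S=\{j\}\cup D$. For $0\le\lambda\le2\mu$, let $\bb^\lambda$ vanish outside $S$, with
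\[
\bb^\lambda_S=(\Sig_{SS})^{-1}\bv^\lambda,\qquad\bv^\lambda=(\e_j)_S-\lambda\one.
\]
Put $\y=\e_j-\Sig\bb^\lambda$, so that $\bb^\lambda=\bb_j-\Om\y$. This $\y$ is the unique vector with $\y_S=\lambda\one$ and $(\Om\y)_{S^c}=(\bb_j)_{S^c}$. It vanishes outside the block.

We look for $\y$ in the form $\y_B=x\bphi$ and $\y_{J\setminus\{j\}}=-\xi\one$. The equations on $B$ and on $J\setminus\{j\}$ hold if
\begin{equation}\label{eq:two}
x=\lambda-\mu+\mu\lambda-\mu(m-1)\xi,\qquad\xi=\lambda\w_D\T\one+x\,\w_B\T\bphi.
\end{equation}
We have $|\w_B\T\bphi|\le\mu|D|/(1-\rho)=o(1)$, $|\w|_1=o(1)$ and $m\mu\le2$. So \eqref{eq:two} has a unique solution, with $x=O(\mu)$ and $\xi=o(\mu)$. By \eqref{eq:size},
\[
|\y_B|_\infty\le C\frac\tau\mu|\lambda-\mu|+C\tau\mu+Cm\tau|\xi|=C\frac\tau\mu|\lambda-\mu|+o(\mu).
\]
Put $\mu^+=\mu+c_1\mu^2/\tau$, where $c_1\le1/2$ is a small constant, so that $\mu^+\le2\mu$. For large $n$ and $\lambda\in[\mu,\mu^+]$, we get
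\begin{equation}\label{eq:pop}
|\y_{S^c}|_\infty\le\mu/2,\qquad\min_{i\in S}\beta_i^\lambda\ge K\mu-M|\y|_\infty\ge5M\mu.
\end{equation}

At $\lambda=0$, we have $\y_S=0$ and $x=-\mu\{1+(m-1)\xi\}$. For $u\in V_0$, recalling that $w_u=\mu\chi_h$,
\[
(\Om\y)_u=-x\chi_h-w_u(m-1)\xi=w_u.
\]
Thus the population refit erases these entries:
\begin{equation}\label{eq:erase}
\beta_u^0=0,\qquad\text{although}\qquad\omega_{uj}=\mu\chi_h\ge2K\tau\qquad(u\in V_0).
\end{equation}

\noindent\textbf{Step 4: the whole matrix.} Start from $\mu_1=C_0\eps$, and put $\mu_{l+1}=\mu_l^+$ as long as $\mu_l\le2\tau$. Each step decreases $1/\mu_l$ by at least $c_1/(2\tau)$. So at most $C\tau/\eps\le C\sqrt k$ intervals $[\mu_l,\mu_l^+]$ cover $[C_0\eps,2\tau]$.

Let $\Om$ be the direct sum of the corresponding blocks $\Om_{\mu_l}$, one star block, and an identity matrix. The star block has unit diagonal and one center joined to $m$ leaves by entries $\tau$. By \eqref{eq:N}, the blocks other than the identity use at most $Ck^{3/2}=o(n^{3/4})$ variables. The identity therefore has size at least $p/2$, and $\Om\in\mathcal V_q(s,\rho,L)$.

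\medskip\noindent\textbf{Step 5: sampling error.} This step and the next follow the witness method of \citet{wainwright2009}. We may write $n\hSig=\X\T\X$, where $\X$ has $n-1$ independent $N(0,\Sig)$ rows. For each probe $j$, with its set $S$, let $\cb^\lambda$ vanish outside $S$ and put $\cb^\lambda_S=(\hSig_{SS})^{-1}\bv^\lambda$.

We claim that, with probability $1-O(p^{-1})$, the following bounds hold for every probe of every block $\Om_\mu$ and for $\lambda\in\{0,\mu,\mu^+\}$:
\begin{equation}\label{eq:noise}
\|\hSig-\Sig\|_\infty\le C_1\eps,\qquad|\cb^\lambda-\bb^\lambda|_\infty\le C_1\eps,\qquad|(\hSig\cb^\lambda-\Sig\bb^\lambda)_{S^c}|_\infty\le C_1\eps.
\end{equation}
The first is the standard bound for sample covariances, since $\max_i\sigma_{ii}\le(1-\rho)^{-1}$ and $\log p=o(n)$.

For the second, fix $\bu\ne0$. The ratio $n\,\bu\T(\Sig_{SS})^{-1}\bu/\bu\T(\hSig_{SS})^{-1}\bu$ has the $\chi^2_{n-|S|}$ distribution \citep[Theorem 3.2.12]{muirhead1982}. We have $|S|=o(k)=o(n\eps)$ and $\|(\Sig_{SS})^{-1}\|_2\le2$. A chi-square tail bound and polarization then give, for fixed $\bu$ and $\bv$,
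\[
|\bu\T\{(\hSig_{SS})^{-1}-(\Sig_{SS})^{-1}\}\bv|\le C\eps|\bu|_2|\bv|_2
\]
with probability $1-O(p^{-3})$, where $C$ is absolute. By \eqref{eq:N}, $|\bv^\lambda|_2\le2$. Taking $\bv=\bv^\lambda$ and letting $\bu$ be a coordinate vector gives the second bound. Taking $\bu=\bv=\bv^\lambda$ gives $(\bv^\lambda)\T(\hSig_{SS})^{-1}\bv^\lambda\le9$.

For the third bound, let $i\notin S$. Write the $i$th column of $\X$ as $\X_S(\Sig_{SS})^{-1}\Sig_{Si}+\boldsymbol z_i$. The vector $\boldsymbol z_i$ is independent of $\X_S$, and its entries are independent centered normal variables with variance at most $(1-\rho)^{-1}$. Then
\[
(\hSig\cb^\lambda)_i=(\Sig\bb^\lambda)_i+n^{-1}\boldsymbol z_i\T\X_S\cb^\lambda_S.
\]
Given $\X_S$, the last term is centered normal with variance at most
\[
\frac{(\bv^\lambda)\T(\hSig_{SS})^{-1}\bv^\lambda}{n(1-\rho)}\le\frac9{n(1-\rho)}.
\]
A union bound over $O(p^2)$ events proves \eqref{eq:noise}, with $C_1$ depending only on $\rho$.

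\medskip\noindent\textbf{Step 6: conclusion.} We work on the event \eqref{eq:noise}. First let $\lambda\in[C_0\eps,2\tau]$, and choose a block with $\lambda\in[\mu,\mu^+]$. Note that $C_1\eps\le\mu/6$. For each probe $j$ of this block, \eqref{eq:pop} and \eqref{eq:noise} give
\[
\min_{i\in S}\check\beta_i^\lambda>0,\qquad|(\hSig\cb^\lambda)_{S^c}|_\infty\le2\mu/3
\]
at the two endpoints of the interval. Since $\cb^\lambda$ is affine in $\lambda$, both inequalities hold on the whole interval. Thus $\cb^\lambda$ satisfies the KKT conditions of \eqref{eq:scio}, with strict inequality outside $S$. All minimizers share the same value of $\hSig\hb_j$, so they all vanish outside $S$. As $\hSig_{SS}$ is nonsingular, $\hb_j=\cb^\lambda$, and its support is $S$.

For $i\in D$, Lemma \ref{lem:entry} gives $|\widehat\beta_{ji}|\ge K\mu-6M\mu>0$. So the $j$th column of $\tOm$ also has support $S$. Under either definition of the selected set, $\hb_j\rf=\cb^0$.

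Fix $u\in V_0$. By \eqref{eq:erase} and \eqref{eq:noise}, the $u$th entry of $\hb_j\rf$ is at most $C_1\eps$ in magnitude. The same is then true of the $(j,u)$ entry of $\tOm\rf_\lambda$, whose error is therefore at least $2K\tau-C_1\eps\ge\tau$. This holds for all $m$ probes, so column $u$ has $\ell_1$ error at least $m\tau$.

Now let $\lambda>2\tau$, and let $j$ be a leaf of the star. Inverting the star block gives $\sigma_{jj}=1+o(1)$ and $|\sigma_{ij}|\le\tau/(1-m\tau^2)$ for $i\ne j$. Hence $|\widehat\sigma_{ij}|/\widehat\sigma_{jj}\le2\tau<\lambda$ for all $i\ne j$. The vector $(1-\lambda)_+\e_j/\widehat\sigma_{jj}$ then satisfies the KKT conditions, with strict inequality for $i\ne j$. No leaf selects the center, so the center's column in $\tOm\rf_\lambda$ has $m$ errors equal to $\tau$.

In both cases the element-wise error is at least $\tau$, and the matrix $\ell_1$ error is at least $m\tau\ge c\min\{1,s\tau^{1-q}\}$. \hfill$\square$

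\subsection{Proofs of the corollaries and Proposition \ref{prop:extra}}

\noindent\textbf{Proof of Corollary \ref{cor:rate}.} The first bound in \eqref{eq:noise} holds with probability $1-O(p^{-1})$ uniformly over the class. On that event, Theorem \ref{thm:upper} and Proposition \ref{prop:wwl} apply with $\lambda=C_0\eps$. Since $k\to\infty$, the constant and the logarithm are absorbed by $k^\eta$. The lower bound is Theorem \ref{thm:lower} with $\gamma=\alpha-\eta$.

Part (i) follows from $k\asymp\eps^{-q}$. In part (ii), $k=s$. The matrix $\ell_1$ error of the refit is then at most $Cs^{1+\alpha}\log(es)\,\eps$, and in the worst case it is at least $c\min\{1,s^{1+\alpha-\eta}\eps\}$. The error of SCIO is $O(s\eps)$, which tends to zero by (A1). \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:all}.} Take $\rho=1/2$ and $L$ so large that $\alpha>1/2-\eta$. Use the matrix of Theorem \ref{thm:lower} with $\gamma=1/2-\eta$. In its identity block, replace one diagonal entry, say in position $j_0$, by $\Lambda=64C_0^2$. Let $M_0=\max\{\Lambda,M,s_0\}$. Steps 3, 5 and 6 are unaffected. They use only the other blocks, the upper bound on the variances, and Lemma \ref{lem:entry} for columns other than $j_0$. It remains to show that \eqref{eq:scio} has no solution for column $j_0$ when $\lambda\le C_0\eps$.

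Let $F$ index the remaining variables of the identity block, so that $|F|\ge p/3$. Write $\X_i$ for the $i$th column of $\X$. For large $p$, a standard normal variable exceeds $t_0=(\frac12\log p)^{1/2}$ in magnitude with probability at least $p^{-1/3}$. For a fixed unit vector $\bu$, the probability that $\max_{i\in F}|\X_i\T\bu|\le t_0$ is therefore at most $\exp(-p^{2/3}/3)$.

The unit sphere has a $1/n$-net with at most $(3n)^n$ points, and $p\ge n^2$. Also, $\max_{i\in F}|\X_i|_2\le2\sqrt n$ and $|\X_{j_0}|_2^2\le2n/\Lambda$ with probability $1-O(p^{-1})$. So with probability $1-O(p^{-1})$ these two bounds hold together with
\[
\max_{i\in F}|\X_i\T\bv|\ge\tfrac12\sqrt{\log p}\;|\bv|_2\qquad\text{for all }\bv\in\mathbb R^{n-1}.
\]

Suppose that a solution $\hb$ exists for column $j_0$, and put $\bv=\X\hb$. The KKT condition at $j_0$ gives $\X_{j_0}\T\bv/n\ge1-\lambda\ge1/2$, so $|\bv|_2\ge\sqrt{\Lambda n/8}$. The KKT conditions on $F$ then give
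\[
\lambda\ge\max_{i\in F}|\X_i\T\bv|/n\ge\sqrt{\Lambda/32}\;\eps>C_0\eps,
\]
which is a contradiction. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:extra}.} Proposition \ref{prop:wwl} and the triangle inequality give $|\hb_j^{\mathrm E}-\bb_j|_\infty\le16M\lambda$ and $|\hb_j^{\mathrm E}-\bb_j|_1\le64s(M\lambda)^{1-q}$. Lemma \ref{lem:sym} with $t=M\lambda$ gives the two bounds.

If the sign vector on $S$ is $\boldsymbol z$ at both penalties, the KKT conditions give $\hb_j(t)_S=(\hSig_{SS})^{-1}\{(\e_j)_S-t\boldsymbol z\}$ for $t=\lambda$ and $t=2\lambda$. The terms in $\boldsymbol z$ cancel in $\hb_j^{\mathrm E}$. \hfill$\square$

\end{document}
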